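\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BS}{\widehat{D}}\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Conditional Smooth R\'enyi Entropy of Quantum Sources with Memory: Smoothing from Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study conditional smooth R\'enyi entropy (sandwiched, of order $\alpha\geq1/2$, $\alpha\neq1$) for stationary quantum sources with finite-dimensional sites, where the smoothing is over non-normalized density matrices lying below the state. Without conditioning, ergodicity makes the entropy per site converge. We prove that this fails under conditioning. For each order and each exponential rate there is a source, mixing in trace norm at that rate, whose entropy per site converges for no value of the smoothing parameter $\epsilon\in(0,1)$. On the other hand, the limit exists and is independent of $\epsilon$ under a decoupling condition. This condition covers Gibbs states of finite-range chains, primitive finitely correlated states, and trace-norm mixing at rate $\exp(-g\log^{1+\delta}g)$ across a gap of $g$ sites. For min-entropy the limit is the Belavkin--Staszewski conditional entropy rate. For an i.i.d.\ source, the limit equals the conditional von Neumann entropy exactly when the state commutes with its conditioning marginal.
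\end{abstract}

\section{Introduction}
Smooth R\'enyi entropy is due to Renner and Wolf \cite{RW05} for probability distributions and to Renner and K\"onig \cite{RK05} for density matrices. Schoenmakers, Tjoelker, Tuyls and Verbitskiy \cite{STTV07} showed that for every stationary, ergodic quantum source its rate is the von Neumann entropy rate. They smoothed over the set
\begin{equation}\label{eq:ball}
\ball^\epsilon(\rho)=\{\sigma:\ 0\leq\sigma\leq\rho,\ \tr\sigma\geq1-\epsilon\},
\end{equation}
which they introduced as being better suited to conditioning than the trace-distance ball. They expected their theorem to carry over to conditional entropies.

For memoryless sources something is known about this. With the usual metric smoothing, the conditional rate is the conditional von Neumann entropy \cite{TCR09}. With (\ref{eq:ball}) this cannot always be so, since only multiples of $\rho$ lie below a pure state $\rho$, as Drescher and Fawzi \cite{DF13} observed in a related context. Recently Regula, Lami, Berta and Tomamichel \cite{RLBT26} arrived at the same smoothing as the maximal quantum extension of classical smooth max-relative entropy. They proved that for a pair of i.i.d.\ sources its rate is the Belavkin--Staszewski relative entropy.

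In this paper we ask whether such a rate exists at all for sources with memory. Does ergodicity force the conditional entropy per site to converge, to a limit that is the same for all $\epsilon$? We obtain the following results for every order $\alpha\in[1/2,1)\cup(1,\infty]$.
\begin{itemize}
\item The limit exists and is independent of $\epsilon$ if the source is \emph{decoupling} in the sense of Definition~\ref{def:dec} (Theorem~\ref{thm:rate}). For $\alpha=\infty$ it is a Belavkin--Staszewski rate, and the equipartition theorem of \cite{RLBT26} extends to all decoupling sources (Theorem~\ref{thm:bs}).
\item For an i.i.d.\ source, the limit is the conditional von Neumann entropy if and only if $\rho_{AB}$ commutes with $\id_A\otimes\rho_B$ (Theorem~\ref{thm:iid}).
\item For ergodic sources the answer is no, even under exponential mixing at any given rate. There is a single source for which every continuous function of $\epsilon$, monotone in the right direction and with values in a certain interval, occurs as a subsequential limit (Theorem~\ref{thm:fail}). The theorem of \cite{RLBT26} also fails for ergodic sources (Theorem~\ref{thm:bsfail}).
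\end{itemize}

The counterexamples have the form that is relevant to randomness extraction: a uniform i.i.d.\ classical string with quantum side information. Smoothing over (\ref{eq:ball}) amounts to postselection by a party who holds everything outside the block. An exponentially rare component of the state can be removed if this party is able to detect it, and one qubit outside the block can make the difference. Exponentially weak correlations can therefore change the entropy by an amount proportional to the block length.

We also note two connections with earlier work. For i.i.d.\ sources and $\alpha>1$, existence of the rate can be deduced from the generalized quantum Stein's lemma \cite{HY25,Lam25}, and the averaging over $\epsilon$ in our proof is in the spirit of \cite{HY25}. Our mixing thresholds resemble those found by Bryc and Dembo \cite{BD96} for classical large deviations, where approximate subadditivity leads to a similar summability condition.

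\section{Preliminaries}
Every site has finite dimension, logarithms are natural, and $0<\epsilon<1$. An operator $Y$ on $B$ is identified with $\id_A\otimes Y$. Logarithms and powers of singular positive operators are taken on the support. A \emph{test} is an operator $0\leq T\leq\id$. The elements of $\ball^\epsilon(\rho)$ are the operators $\rho^{1/2}T\rho^{1/2}$ with $T$ a test and $\tr T\rho\geq1-\epsilon$. Equivalently, they arise by postselecting on a test on any purifying system.

\begin{definition}[Conditional smooth R\'enyi entropy]
For $\sigma\geq0$ on $AB$ and $\alpha\in[1/2,1)\cup(1,\infty]$, let
\[
S_\alpha(A|B)_\sigma=\sup_\tau\frac{\alpha}{1-\alpha}\log\big\|\tau^{\frac{1-\alpha}{2\alpha}}\sigma\,\tau^{\frac{1-\alpha}{2\alpha}}\big\|_\alpha ,
\]
where $\tau$ ranges over the positive definite states on $B$. We let $S^\epsilon_\alpha(A|B)_\rho$ be the supremum (if $\alpha>1$) or the infimum (if $\alpha<1$) of $S_\alpha(A|B)_\sigma$ over $\sigma\in\ball^\epsilon(\rho)$.
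\end{definition}
For trivial $B$ this is the definition in \cite{STTV07}. For $\alpha=\infty$, $e^{-S_\infty(A|B)_\sigma}$ is the least $\lambda$ such that $\sigma\leq\lambda\tau$ for some state $\tau$ on $B$. On normalized states, $S_\alpha(A|B)$ is nonincreasing in $\alpha$, lies between $\pm\log\dim A$, is invariant under isometries on $B$, and does not decrease under channels on $B$ \cite[Chapter~5]{Tom16}.

To treat all orders together, put
\[
(\theta,\kappa)=\begin{cases}(1/\alpha-1,\ 1),&\alpha>1,\\ (1-\alpha,\ \alpha),&\alpha<1,\end{cases}
\qquad Q_\alpha(\sigma)=e^{\theta S_\alpha(A|B)_\sigma}.
\]
Then $Q^\epsilon_\alpha(\rho):=\min_{\sigma\in\ball^\epsilon(\rho)}Q_\alpha(\sigma)=e^{\theta S_\alpha^\epsilon(A|B)_\rho}$. We write $\mu=1-1/\alpha$ if $\alpha>1$, and $\nu=1/\alpha-1$ if $\alpha<1$. Both lie in $(0,1]$.

\begin{lemma}\label{lem:Q}
\begin{enumerate}
\item[(a)] $Q_\alpha$ is monotone, subadditive and homogeneous of degree $\kappa$. It is within a factor $\dim A$ of $(\tr\sigma)^\kappa$.
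\item[(b)] Let $\alpha>1$. Then $Q_\alpha(\sigma)=\max_M\tr M\sigma$ over all $M\geq0$ such that $\|\tau^{\mu/2}M\tau^{\mu/2}\|_{1/\mu}\leq1$ for every state $\tau$ on $B$. A tensor product of such $M$ is again of this kind.
\item[(c)] Let $\alpha<1$ and $\sigma=\rho^{1/2}T\rho^{1/2}$ with $T$ a test. If $Y\geq0$ acts on $B$ and $\tr Y^{1/\nu}\leq1$, then
\[
\tr T(\rho^{1/2}Y\rho^{1/2})^\alpha\leq Q_\alpha(\sigma)\leq(\rank T)^{1-\alpha}\|\sigma_B\|_{1/(1-\nu)}^\alpha .
\]
\item[(d)] Suppose that $0<w\leq\tr\sigma\leq1$, that $\sigma\leq e^{-h_-}\tau$ for a state $\tau$ on $B$, and that $\sigma$ is supported on a projector $\Pi$ with $\tr_A\Pi\leq e^{h_+}\id$. Then $h_--O(1)\leq S_\alpha(A|B)_\sigma\leq h_++O(1)$, with constants depending only on $\alpha$ and $w$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Only subadditivity needs comment. For $\alpha<1$ it follows from $\tr(X+X')^\alpha\leq\tr X^\alpha+\tr X'^\alpha$. For $1<\alpha<\infty$, $\tr(\tau^{-\mu/2}\sigma\tau^{-\mu/2})^\alpha$ is jointly convex in $(\sigma,\tau)$ \cite{FL13}. So $\{Q_\alpha\leq1\}$ is convex, and homogeneity gives subadditivity. The case $\alpha=\infty$ is immediate.

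(b) By H\"older duality, the condition on $M\geq0$ says that $\tr M\sigma\leq Q_\alpha(\sigma)$ for all $\sigma\geq0$. By (a), a subgradient of $Q_\alpha$ at $\sigma>0$ is such an $M$ and gives equality at $\sigma$. Singular $\sigma$ follow by continuity. The last claim is the theorem of \cite{DJKR06} that $\sup_\tau\|\tau^{\mu/2}M\tau^{\mu/2}\|_{1/\mu}$ is multiplicative for positive $M$. (This is the completely bounded $1\to1/\mu$ norm of the map with Choi matrix $M$.)

(c) We have $Q_\alpha(\sigma)=\max_Y\tr(T^{1/2}XT^{1/2})^\alpha$ with $X=\rho^{1/2}Y\rho^{1/2}$. The lower bound is the operator Jensen inequality. The upper bound follows from H\"older's inequality and $\max_Y\tr Y\sigma=\|\sigma_B\|_{1/(1-\nu)}$.

(d) After normalization, $S_\infty\geq h_-+\log w$. By Cauchy--Schwarz, $S_{1/2}\leq\sup_\tau\log\tr\Pi\tau\leq h_+$. Now use monotonicity in $\alpha$.
\end{IEEEproof}

We need three facts about a test $T$. First, the Powers--St\o rmer inequality gives, for states $\rho$ and $\rho'$,
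\begin{equation}\label{eq:perturb}
\|\rho^{1/2}T\rho^{1/2}-\rho'^{1/2}T\rho'^{1/2}\|_1\leq2\|\rho-\rho'\|_1^{1/2}.
\end{equation}
Second, monotonicity of Petz's quasi-entropies \cite{Pet86} gives, for $W>0$ and $0<v\leq1$,
\begin{equation}\label{eq:petz}
(\tr T\rho)^{1+v}(\tr TW)^{-v}\leq\tr\rho^{1+v}W^{-v}.
\end{equation}
Third, the rank of a test can be reduced as follows.
\begin{lemma}\label{lem:cut}
For a state $\rho$, a test $T$ and a projector $\Pi$, there is a test $T'\leq T$ with $\rank T'\leq\tr\Pi$ and $\tr T'\rho\geq\tr T\rho-\tr(\id-\Pi)\rho$.
\end{lemma}
\begin{IEEEproof}
Let $\Pi'$ project onto the range of $T^{1/2}\Pi$, and put $T'=T^{1/2}\Pi'T^{1/2}$. Then $T-T'$ is a test that annihilates the range of $\Pi$, so $T-T'\leq\id-\Pi$.
\end{IEEEproof}

A stationary source $\rho$ is a shift-invariant state of a chain whose sites are copies of $AB$, of dimension $d$. We write $\rho_n$ for its marginal on $n$ consecutive sites, $s$ for its von Neumann entropy rate, and $\rho_{m,g,n}$ for its marginal on two intervals of lengths $m$ and $n$ separated by $g$ sites. Its trace-norm mixing coefficient is
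\[
\beta(g)=\sup_{m,n}\|\rho_{m,g,n}-\rho_m\otimes\rho_n\|_1 .
\]
\begin{definition}[Decoupling source]\label{def:dec}
A stationary source is \emph{decoupling} if, for some $g_0$, all $g\geq g_0$ and all $m,n$,
\[
\rho_{m,g,n}\leq(1+\psi(g))\,\rho_m\otimes\rho_n+\gamma(g)\,\id ,
\]
where $\psi(g)\to0$, and $\gamma(g)\in[0,1)$ is nonincreasing with $\sum_{g\geq g_0}1/\log(1/\gamma(g))<\infty$. The choice $\gamma=0$ is allowed.
\end{definition}
Examples are given in Section~\ref{sec:notions}. A decoupling source is ergodic: for fixed $m,n$, the operator $\rho_{m,g,n}-\rho_m\otimes\rho_n$ is traceless and at most $o(1)\id$, so it tends to zero.

\begin{theorem}[Quantum AEP, \cite{BKSS04}]\label{thm:aep}
Let $\rho$ be stationary and ergodic, and let $\delta>0$. The spectral projector $\Pi_n$ of $\rho_n$ for the interval $[e^{-n(s+\delta)},e^{-n(s-\delta)}]$ satisfies $\tr\Pi_n\rho_n\to1$.
\end{theorem}

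Let $D$ denote the usual relative entropy. For $F>0$, the Belavkin--Staszewski relative entropy \cite{BS82} and the maximal smooth max-relative entropy \cite{RLBT26} are
\[
\BS(\rho\|F)=\tr\rho\log(\rho^{1/2}F^{-1}\rho^{1/2}),\qquad
\BS^\epsilon_{\max}(\rho\|F)=\log\min\{\lambda:\ \sigma\leq\lambda F\text{ for some }\sigma\in\ball^\epsilon(\rho)\}.
\]
The closest earlier result is the following.
\begin{theorem}[{\cite[Proposition~2]{RLBT26}}]\label{thm:rlbt}
For states $\rho$ and $\tau>0$, $\frac1n\BS^\epsilon_{\max}(\rho^{\otimes n}\|\tau^{\otimes n})\to\BS(\rho\|\tau)$.
\end{theorem}

\section{Main Results}
We first prove that the rate exists for decoupling sources. We then compare it with the von Neumann entropy for memoryless sources, and finally construct ergodic sources that have no rate.

\subsection{Decoupling Case}
Call a sequence of compact convex sets $\cM_n$ of positive operators on $n$ sites \emph{admissible} if, for some $c\geq0$,
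\[
\cM_m\otimes\cM_n\subseteq\cM_{m+n},\qquad e^{-c}\id\in\cM_1,\qquad M\leq e^{cn}\id\ \text{ for }M\in\cM_n .
\]
Fix such a sequence, and define
\[
N(\sigma)=\max_{M\in\cM_n}\tr M\sigma,\qquad
h_n(\epsilon)=-\frac1n\log\min_{\sigma\in\ball^\epsilon(\rho_n)}N(\sigma),\qquad
\bar h_n=\int_0^1h_n(\epsilon)\,d\epsilon .
\]
The function $h_n$ is nondecreasing, and
\begin{equation}\label{eq:hbounds}
-c\leq h_n(\epsilon)\leq c+\tfrac1n\log\tfrac1{1-\epsilon}.
\end{equation}
We will use the regularized operators
\[
\tilde\rho_n=\rho_n+e^{-Rn}\id,\qquad R=\log d+4c+2 .
\]
The first lemma compares most of a long interval with independent blocks.

\begin{lemma}\label{lem:blocks}
Let $\rho$ be decoupling and $0<\delta<1$. For every sufficiently large $m$ and every $n\geq\lceil1/\delta\rceil m$, there are $k\geq(1-3\delta)n/m$ disjoint intervals of length $m$ in $[0,n)$ such that the marginal of $\rho_n$ on their union is at most $(1+\delta^2)^k\tilde\rho_m^{\otimes k}$.
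\end{lemma}
\begin{IEEEproof}
Choose $g_1\geq\max(g_0,1)$ with $\psi(g)\leq\delta^2$ for $g\geq g_1$. Let $G(n)$ be the least $g\geq g_1$ with $\gamma(g)\leq e^{-Rn}$. Then $G(n)-g_1$ counts the $g\geq g_1$ with $\log(1/\gamma(g))<Rn$, so
\begin{equation}\label{eq:Gsum}
\sum_{j\geq0}2^{-j}G(2^j)\leq2g_1+\sum_{g\geq g_1}\frac{2R}{\log(1/\gamma(g))}<\infty .
\end{equation}
As $G$ is nondecreasing, $G(n)=o(n)$. If $n=a+g+b$ with $g\geq G(n)$, then tracing out the middle $g$ sites of $\tilde\rho_n$ leaves at most
\begin{equation}\label{eq:split}
(1+\delta^2)\rho_a\otimes\rho_b+(1+d^g)e^{-Rn}\id\ \leq\ (1+\delta^2)\,\tilde\rho_a\otimes\tilde\rho_b ,
\end{equation}
because $e^R\geq2d$.

For $n\geq m$, let $k(n)$ be the largest number $k$ of disjoint intervals of length $m$ on whose union the marginal of $\tilde\rho_n$ is at most $(1+\delta^2)^{k-1}\tilde\rho_m^{\otimes k}$. Then $k(m)=1$, and $k(n)$ is nondecreasing since $de^{-R}\leq1$. By (\ref{eq:split}), $k(n)\geq k(a)+k(b)$ whenever $a,b\geq m$ and $a+b+G(n)\leq n$.

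Put $J=\lceil1/\delta\rceil$ and $f(n)=mk(n)/n\leq1$. For $Jm\leq n\leq3Jm$, splitting off one interval at a time gives $k(n)\geq\lfloor n/(m+G(3Jm))\rfloor$. So $f(n)\geq1-2\delta$ in this range if $m$ is large. For $n>3Jm$, put $n'=\lfloor(n-G(n))/2\rfloor\in[n/3,n/2]$. From $k(n)\geq2k(n')$ we get
\[
f(n)\geq f(n')-(G(n)+1)/n .
\]
Iterate until the length falls in $[Jm,3Jm]$. Each range $(2^{j-1},2^j]$ is visited at most once, so by (\ref{eq:Gsum}) the total loss is at most $\delta$ for large $m$.
\end{IEEEproof}

Next we choose one operator for a single block. Let $\bar\rho=\tilde\rho_m/\tr\tilde\rho_m$. Given a positive definite $M\in\cM_m$, diagonalize
\[
\bar\rho=\sum_i\lambda_i\proj{e_i},\qquad W:=\bar\rho^{1/2}M\bar\rho^{1/2}=\sum_jw_j\proj{f_j}.
\]
As in \cite{NS09}, let $\xi$ take the value $\log(\lambda_i/w_j)$ with probability $\lambda_i|\langle e_i|f_j\rangle|^2$. Then $\tr\bar\rho^{1+v}W^{-v}=\EE e^{v\xi}$.

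\begin{lemma}\label{lem:one}
Let $\delta>0$ and $C=R+c+1$. For sufficiently large $m$, $M$ can be chosen so that $|\xi|\leq Cm$ and $\EE\xi\leq m(\bar h_m+\delta)$.
\end{lemma}
\begin{IEEEproof}
Fix a large integer $J$. For $1\leq j<J$, the minimax theorem gives $M_j\in\cM_m$ with $\tr M_j\sigma\geq e^{-mh_m(j/J)}$ for all $\sigma\in\ball^{j/J}(\rho_m)$. Put $M_0=e^{-cm}\id$ and let $M$ be the average of $M_0,\ldots,M_{J-1}$. Then $\lambda_i\in[e^{-Rm}/2,1]$ and $w_j\in[e^{-(R+c)m}/2J,e^{cm}]$, which gives $|\xi|\leq Cm$.

For real $x$ we use the test of Li \cite{Li14}. Order the $\lambda_i$ increasingly, let $P_i$ be the spectral projector $\{W\leq\lambda_ie^{-x}\}$, and let $T$ project onto the span of the vectors $P_ie_i$. We have $\langle e_i|T|e_i\rangle\geq\|P_ie_i\|^2$. The $i$-th Gram--Schmidt vector, if nonzero, lies in the range of $P_i$. Hence
\[
\tr T\bar\rho\geq\Pr(\xi\geq x),\qquad \tr TW\leq e^{-x}.
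\]

Let $x(u)$ be the largest $x$ with $\Pr(\xi\geq x)\geq1-u$, and take this test for $x=x((j-1)/J)$. By (\ref{eq:perturb}), $\sigma=\rho_m^{1/2}T\rho_m^{1/2}$ is within $3e^{-(2c+1)m}$ of $\bar\rho^{1/2}T\bar\rho^{1/2}$ in trace norm. So for large $m$ we have $\sigma\in\ball^{j/J}(\rho_m)$, and
\[
J^{-1}e^{-mh_m(j/J)}\leq\tr M\sigma\leq e^{-x}+3e^{-(c+1)m}.
\]
By (\ref{eq:hbounds}), the last term is at most half of the left-hand side. By monotonicity, $x(u)\leq mh_m(u+2/J)+\log2J$ for $0<u<1-2/J$. Therefore
\[
\EE\xi=\int_0^1x(u)\,du\leq m\bar h_m+2(c+C)m/J+\log2J,
\]
which proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:limit}
For a decoupling source and an admissible sequence, $h_n(\epsilon)$ converges to a limit $\ell$ that does not depend on $\epsilon$.
\end{lemma}
\begin{IEEEproof}
Put $\ell=\liminf_m\bar h_m$. Fix $\delta\in(0,1)$ and a large $m$ with $\bar h_m\leq\ell+\delta$. Take the $k$ intervals of Lemma~\ref{lem:blocks} and the operator $M$ of Lemma~\ref{lem:one}.

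Let $\sigma\in\ball^\epsilon(\rho_n)$. Its marginal $\sigma'$ on the intervals is at most $e^{2\delta^2k}\bar\rho^{\otimes k}$. So $\sigma'=e^{2\delta^2k}(\bar\rho^{\otimes k})^{1/2}T(\bar\rho^{\otimes k})^{1/2}$ for a test with $\tr T\bar\rho^{\otimes k}\geq(1-\epsilon)e^{-2\delta^2k}$. Placing $M$ on each interval and $e^{-c}\id$ on each remaining site gives
\[
N(\sigma)\geq e^{-c(n-km)}\tr TW^{\otimes k}.
\]
Hoeffding's lemma gives $\log\EE e^{v\xi}\leq v\EE\xi+v^2C^2m^2/2$. With $v=\delta/m$, inequality (\ref{eq:petz}) now yields
\[
-\log\tr TW^{\otimes k}\leq k\Big(\EE\xi+\tfrac12C^2\delta m+4\delta m\Big)+\frac{2m}{\delta}\log\frac1{1-\epsilon}.
\]
Hence $\limsup_nh_n(\epsilon)\leq\ell+O(\delta)$, with a constant depending only on $c$ and $d$. So $\limsup_nh_n(\epsilon)\leq\ell$ for every $\epsilon$.

For the lower bound, monotonicity gives $\bar h_n\leq\epsilon h_n(\epsilon)+\int_\epsilon^1h_n$. By (\ref{eq:hbounds}) and Fatou's lemma, the upper limit of the integral is at most $(1-\epsilon)\ell$. Since $\liminf\bar h_n=\ell$, we get $\liminf_nh_n(\epsilon)\geq\ell$.
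\end{IEEEproof}

\begin{theorem}\label{thm:rate}
For a decoupling source and $\alpha\in[1/2,1)\cup(1,\infty]$, the limit
\[
\hat s_\alpha=\lim_{n\to\infty}\tfrac1nS_\alpha^\epsilon(A^n|B^n)_{\rho_n}
\]
exists and is the same for all $\epsilon\in(0,1)$.
\end{theorem}
\begin{IEEEproof}
For $\alpha>1$, the sets in Lemma~\ref{lem:Q}(b) are admissible with $c=\log d$, by Lemma~\ref{lem:Q}(a). So Lemma~\ref{lem:limit} applies with $N=Q_\alpha$.

For $\alpha<1$, take the admissible sets $\cM_n=\{\id\otimes Y:\ Y\geq0,\ \tr Y^{1/\nu}\leq1\}$, and let $\ell$ be their limit. We show that
\[
\tfrac1n\log Q^\epsilon_\alpha(\rho_n)\to(1-\alpha)s-\alpha\ell .
\]
Fix $\delta>0$ and take $\Pi_n$ from Theorem~\ref{thm:aep}, so that $\tr\Pi_n\leq e^{n(s+\delta)}$. For the upper bound, take a test attaining $h_n(\epsilon/2)$, reduce its rank to at most $\tr\Pi_n$ by Lemma~\ref{lem:cut}, and apply Lemma~\ref{lem:Q}(c).

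For the lower bound, fix $\epsilon'\in(\epsilon,1)$. By the minimax theorem there is $Y\in\cM_n$ such that $X=\rho_n^{1/2}Y\rho_n^{1/2}$ satisfies $\tr TX\geq e^{-n\ell-o(n)}$ for all tests with $\tr T\rho_n\geq1-\epsilon'$. Put $x=e^{-n(\ell+s+2\delta)}$ and let $P$ be the spectral projector $\{X<x\}$. Lemma~\ref{lem:cut} gives a test $P'\leq P$ with $\tr P'X\leq e^{-n(\ell+\delta)}$ and $\tr P'\rho_n\geq\tr P\rho_n-o(1)$. Hence $\tr P\rho_n\leq1-\epsilon'+o(1)$.

Now let $T$ be any test with $\tr T\rho_n\geq1-\epsilon$, and put $T''=(\id-P)T(\id-P)$. The triangle inequality for $\|\cdot\|_2$ gives
\[
(\tr T''\rho_n)^{1/2}\geq\sqrt{1-\epsilon}-\sqrt{1-\epsilon'}-o(1).
\]
On the other hand, $\tr T''\rho_n\leq e^{-n(s-\delta)}\tr T''+o(1)$. So Lemma~\ref{lem:Q}(c) gives
\[
Q_\alpha(\rho_n^{1/2}T\rho_n^{1/2})\geq\tr TX^\alpha\geq x^\alpha\tr T''\geq x^\alpha e^{n(s-\delta)-O(1)} .
\]
Letting $\delta\to0$ completes the proof.
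\end{IEEEproof}

We now identify the limit for min-entropy and extend Theorem~\ref{thm:rlbt}.
\begin{theorem}\label{thm:bs}
Let $\rho$ be a decoupling source.
\begin{enumerate}
\item[(a)] $\hat s_\infty=-\lim_n\frac1n\inf_\tau\BS(\rho_n\|\id\otimes\tau)$, where $\tau$ ranges over the positive definite states on $B^n$.
\item[(b)] Let $\tau$ be a stationary source with $\tau_n\geq e^{-cn}\id$ and $\tau_{m+n}\leq e^c\tau_m\otimes\tau_n$ for some $c$, for instance a faithful i.i.d.\ source. Then, for all $\epsilon\in(0,1)$, the following limits exist and agree:
\[
\lim_n\tfrac1n\BS_{\max}^\epsilon(\rho_n\|\tau_n)=\lim_n\tfrac1n\BS(\rho_n\|\tau_n).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $F$ range over the operators $\id\otimes\tau$ in (a), and let $F=\tau_n$ in (b). In (b), the sets $\{M\geq0:\tr M\tau_n\leq e^{-c}\}$ are admissible. So in both cases Lemma~\ref{lem:limit} gives $\frac1n\inf_F\BS^\epsilon_{\max}(\rho_n\|F)\to-\ell$ for all $\epsilon$.

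Work on the support of $\rho_n$ and put $X=\rho_n^{1/2}F^{-1}\rho_n^{1/2}$. Then $\BS(\rho_n\|F)$ is the mean of $\log X$ in the state $\rho_n$, and
\[
\rho_n^{1/2}T\rho_n^{1/2}\leq\lambda F\iff\|T^{1/2}X^{1/2}\|^2\leq\lambda .
\]
Taking $T=\{X\leq\lambda\}$ shows that, for each $\delta>0$, the probability of $\log X\leq-n(\ell+\delta)$ tends to zero, uniformly in $F$. Also, $F\leq\id$ gives $\tr\rho_nX^{-1}\leq d^n$, so $-\log X$ exceeds $n\log d+u$ with probability at most $e^{-u}$. Thus $\liminf\frac1n\inf_F\BS(\rho_n\|F)\geq-\ell$.

Conversely, fix $\epsilon$. Choose $F$, a test with $\tr T\rho_n\geq1-\epsilon$, and $\lambda=e^{-n\ell+o(n)}$ satisfying the displayed condition. We may assume $F\geq e^{-c'n}\id$ with $c'$ independent of $\epsilon$; in (a), average $\tau$ with the maximally mixed state. For $P=\{X\leq n\lambda\}$ we have $\|T^{1/2}(\id-P)\|\leq n^{-1/2}$, so $\tr P\rho_n\geq1-\epsilon-o(1)$. Since $X\leq e^{c'n}\id$,
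\[
\tfrac1n\BS(\rho_n\|F)\leq-\ell+\epsilon(c'+|\ell|)+o(1).
\]
Now let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Memoryless Case}
We need a trace inequality of Hiai and Petz \cite{HP93} together with its equality case, which was studied in \cite{Hia94}. We include a proof that covers singular states. Below, $S$ denotes von Neumann entropy.

\begin{lemma}\label{lem:hp}
For a state $\rho$, an operator $V>0$ and $a\geq0$,
\[
\tr\rho\log(\rho^{a/2}V\rho^{a/2})\geq-aS(\rho)+\tr\rho\log V .
\]
If $a>0$ and $\rho V\neq V\rho$, the inequality is strict.
\end{lemma}
\begin{IEEEproof}
Let $P$ be the support projector of $\rho$. On its range,
\[
\log(PVP)-P(\log V)P=\int_0^\infty\big[P(V+t)^{-1}P-(PVP+t)^{-1}\big]dt .
\]
By the Schur complement formula, the integrand is positive semidefinite, and it is nonzero unless $P$ commutes with $V$. So it suffices to treat $\rho>0$.

Let $Y=\rho^{a/2}V\rho^{a/2}$ have eigenvalues $y_i$. In its eigenbasis,
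\[
\frac{d}{da}\tr\rho\log Y=\sum_{i,j}\rho_{ji}(\log\rho)_{ij}\,\frac{u_{ij}}2\coth\frac{u_{ij}}2,\qquad u_{ij}=\log\frac{y_i}{y_j}.
\]
The partial fraction expansion of $\coth$ gives $\frac u2\coth\frac u2=1+\int_{\mathbb R}(1-\cos ut)w(t)\,dt$, where $w(t)=\sum_{k\geq1}2\pi ke^{-2\pi k|t|}>0$. So the derivative equals
\[
-S(\rho)+\int_{\mathbb R}D(\rho\|Y^{it}\rho Y^{-it})\,w(t)\,dt .
\]
The integral is nonnegative, and at $a=0$ it is positive unless $\rho$ commutes with $V$. Integrating over $a$ gives the result.
\end{IEEEproof}

\begin{theorem}\label{thm:iid}
For the i.i.d.\ source with one-site state $\rho$, put $h=S(\rho)-S(\rho_B)$. Then $\hat s_\alpha\leq h$ for $\alpha>1$, and $\hat s_\alpha\geq h$ for $1/2\leq\alpha<1$. For each such order, equality holds if and only if $\rho$ commutes with $\id\otimes\rho_B$.
\end{theorem}
\begin{IEEEproof}
We may assume $\rho_B>0$. If $W$ has the same support as $\rho$, then (\ref{eq:petz}) with $v\to0$ gives
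\begin{equation}\label{eq:stein}
\tr TW^{\otimes n}\geq e^{-nD(\rho\|W)-o(n)}\quad\text{for all tests with }\tr T\rho^{\otimes n}\geq1-\epsilon .
\end{equation}

Let $\alpha<1$. Use Lemma~\ref{lem:Q}(c) with $Y=(\rho_B^\nu)^{\otimes n}$, then (\ref{eq:stein}), then Lemma~\ref{lem:hp}. This gives
\[
(1-\alpha)\hat s_\alpha\geq S(\rho)+\alpha\tr\rho\log(\rho^{1/2}\rho_B^\nu\rho^{1/2})\geq(1-\alpha)h .
\]

Let $\alpha>1$, and put $M=\rho_B^{-\mu/2}\rho^\mu\rho_B^{-\mu/2}$. For a state $\tau$ on $B$, the function $z\mapsto\rho^{z/2}\rho_B^{-z/2}\tau^{z/2}$ has operator norm at most $1$ on $\operatorname{Re}z=0$ and Hilbert--Schmidt norm $1$ on $\operatorname{Re}z=1$. By complex interpolation, its $2/\mu$-norm at $z=\mu$ is at most $1$. So $M$ is allowed in Lemma~\ref{lem:Q}(b). Moreover,
\[
W=\rho^{1/2}M\rho^{1/2}=\rho^{(1-\mu)/2}V^2\rho^{(1-\mu)/2},\qquad V=\rho^{\mu/2}\rho_B^{-\mu/2}\rho^{\mu/2}.
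\]
Now (\ref{eq:stein}) and two applications of Lemma~\ref{lem:hp}, the first on the support of $\rho$, give
\[
\mu\hat s_\alpha\leq D(\rho\|W)\leq-\mu S(\rho)-2\tr\rho\log V\leq\mu h .
\]
In both cases the last inequality is strict if $\rho$ and $\rho_B$ do not commute.

Suppose that they commute. Let $\Pi$ be the spectral projector of $(\rho\rho_B^{-1})^{\otimes n}$ for $[e^{-n(h+\delta)},e^{-n(h-\delta)}]$, and put $\sigma=\Pi\rho^{\otimes n}\leq\rho^{\otimes n}$. The law of large numbers gives $\tr\sigma\to1$. Also $\sigma\leq e^{-n(h-\delta)}\rho_B^{\otimes n}$ and $\tr_A\Pi\leq e^{n(h+\delta)}\id$. So Lemma~\ref{lem:Q}(d) gives $\hat s_\alpha=h$.
\end{IEEEproof}

\subsection{Ergodic Case}
We start from a memoryless source and recode its side information. The recoding raises a distant flag whenever a long window has an atypical empirical distribution.

Let $p$ be a strictly positive distribution on $\{0,\ldots,r-1\}$, and let $0<t_-<t_+:=\max_u\log(1/p(u))$. Each site consists of $A=\mathbb C^r$ and $B=UZF$, where $U=\mathbb C^r$ and $Z,F$ are qubits. Initially the sites are independent. The qubit $Z$ holds a fair classical sign $z=\pm1$, the flag $F$ is $|0\rangle$, and $AU$ is in the state
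\[
\omega=\frac1r\sum_x\proj{x}\otimes\proj{\phi_x},\qquad
|\phi_x\rangle=\sum_u\sqrt{p(u)}\,e^{2\pi ixu/r}|u\rangle .
\]
Note that $\omega_U=\operatorname{diag}(p)$, so the chain $B$ on its own is classical. Let $\Omega$ be the product purification of this source.

Suppose that $G$ is a set of equally probable strings in $\{0,\ldots,r-1\}^m$, with projector $P_G$ on $U^m$ and total probability $p(G)$. The state $\omega_G=P_G\omega^{\otimes m}P_G/p(G)$ equals $r^{-m}\Pi$ for a projector $\Pi\leq\id\otimes P_G$ with $\tr_A\Pi=r^mP_G/|G|$. So it satisfies the hypotheses of Lemma~\ref{lem:Q}(d) with
\begin{equation}\label{eq:flat}
h_-=h_+=m\log r-\log|G| .
\end{equation}

Put $L_0=1$, $l_k=5L_{k-1}$ and $L_k=l_k^4$. Take a countable uniformly dense set of continuous nondecreasing functions $[0,1]\to[t_-,t_+]$. Let $t_1,t_2,\ldots$ list each of them infinitely often. For $k\geq1$ and $i\in\mathbb Z$, write $L=L_k$ and
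\[
y_{k,i}=\Phi\Big(L^{-1/2}\sum_{i\leq j<i+L}z_j\Big),
\]
where $\Phi$ is the standard normal distribution function. Gate $(k,i)$, said to be of level $k$, flips the flag at site $i+4L$, coherently controlled on both of the following conditions:
\begin{enumerate}
\item[(i)] the empirical distribution (type) $q$ of $u_{[i,i+L)}$ satisfies $D(q\|p)>t_k(y_{k,i})$;
\item[(ii)] neither $u_{[i-L,i)}$ nor $u_{[i+L,i+2L)}$ contains $l_k$ consecutive zeros.
\end{enumerate}
Its range is $[i-L,i+4L]$. The gates are commuting unitary involutions on the chain $B$.

\begin{lemma}\label{lem:mix}
Applying all gates defines a stationary source $\rho$ with $\beta(g)=O(e^{-t_-g/21})$.
\end{lemma}
\begin{IEEEproof}
By the method of types, (i) has probability at most $(L_k+1)^re^{-t_-L_k}$. So a gate of level $k$ moves $\Omega$ by at most
\[
b_k=\big(2(L_k+1)^re^{-t_-L_k}\big)^{1/2}.
\]
Since the gates commute, the same holds after any finite set of other gates has been applied. For the same reason, a gate whose range misses a finite set of sites does not affect the marginal there. As $\sum_kL_kb_k<\infty$, all finite marginals converge, independently of the order in which the gates are added. The limit is therefore stationary.

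Given two intervals at distance $g$, cut the chain in the middle of the gap. Omitting the gates that cross the cut gives a product state. There are $5L_k$ such gates of level $k$, and they miss both intervals if $10L_k\leq g$. Hence $\beta(g)\leq30\sum_{k:\,10L_k>g}L_kb_k$.
\end{IEEEproof}

With $H$ denoting Shannon entropy, define
\[
f(q)=\theta(\log r-H(q))-\kappa D(q\|p),\qquad \varphi(t)=\max_{q:\,D(q\|p)\leq t}f(q).
\]
Since $\kappa\geq\theta$, $f$ is concave. Hence $\varphi$ is concave, nondecreasing and continuous on $(0,\infty)$.

In the next two lemmas, $t$ is a fixed function from our list, and $k\to\infty$ along the levels with $t_k=t$. We write $L=L_k$, $l=l_k$ and $\Lambda=[0,L)$. We let $\rho'$ be the marginal on $\Lambda$ when only the gates of level at most $k$ are applied.

\begin{lemma}\label{lem:upper}
If $1-\epsilon<y<1$, then $\limsup\frac1L\log Q^\epsilon_\alpha(\rho')\leq\varphi(t(y))$.
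\end{lemma}
\begin{IEEEproof}
Project the state of the chain onto the event that $y_{k,0}\leq y$ and that, for gate $(k,0)$, (ii) holds and (i) fails. Let $\sigma$ be the resulting marginal on $\Lambda$.

The first condition is classical, and its projector commutes with the state. The other two can be tested outside $\Lambda$. Indeed, (ii) concerns outside sites only. Given (ii), condition (i) is determined by the flag at $4L$ together with the controls of the lower-level gates that act on this flag, and these also lie outside $\Lambda$. Hence $\sigma\leq\rho'$.

Condition (ii) fails with probability at most $2Lp(0)^l\to0$, condition (i) has probability tending to zero, and $y_{k,0}$ is asymptotically uniform on $[0,1]$. So $\tr\sigma\to y>1-\epsilon$.

Let $G_q$ be the set of strings $u_\Lambda$ of type $q$, with projector $P_q$. The pinching inequality gives
\begin{equation}\label{eq:pinch}
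\sigma\leq(L+1)^r\sum_{q:\,D(q\|p)\leq t(y)}P_q\rho'P_q .
\end{equation}
Let $\alpha>1$. The gates commute with $P_q$, so $P_q\rho'P_q$ is the image of $p(G_q)\omega_{G_q}$ under a channel on the side information. By data processing and (\ref{eq:flat}), $Q_\alpha(P_q\rho'P_q)\leq e^{Lf(q)+o(L)}$, uniformly in $q$. The claim follows from Lemma~\ref{lem:Q}(a).

Let $\alpha<1$. The operator $\sigma_B$ is diagonal, and summing out the flags only increases its $1/(1-\nu)$-norm. Counting types gives
\[
\|\sigma_B\|_{1/(1-\nu)}\leq\max_{q:\,D(q\|p)\leq t(y)}e^{-L(\nu\log2+\nu H(q)+D(q\|p))+o(L)} .
\]
Omitting level $k$ changes $\rho'$ by $o(1)$ in trace norm. The remaining gates that meet $\Lambda$ lie in $[-l,L+l)$, so the resulting marginal has rank at most $(2r)^Le^{O(l)}$. Apply Lemma~\ref{lem:cut} to the test defining $\sigma$, with $\Pi$ the support projector of that marginal. Lemma~\ref{lem:Q}(c) and $\alpha\nu=1-\alpha$ then give the claim.
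\end{IEEEproof}

\begin{lemma}\label{lem:lower}
If $0<y<1-\epsilon$, then $\liminf\frac1L\log Q^\epsilon_\alpha(\rho')\geq\varphi(t(y))$.
\end{lemma}
\begin{IEEEproof}
Undo the gates of level below $k$ whose range lies in $\Lambda$. This is a unitary on $B_\Lambda$, so it preserves $Q_\alpha^\epsilon$. Call the new state $\rho''$. It is the marginal of $V\Omega$, where $V$ is the product of the other gates of level at most $k$ that meet $\Lambda$. Those of level below $k$ do not meet $K=[l,L-l)$.

Fix $q$ with $D(q\|p)<t(y)$. Let $G$ consist of the strings $u_K$ that begin and end with $l$ zeros, and whose middle part has a fixed type, tending to $q$. Then
\[
|G|=e^{LH(q)+o(L)},\qquad p(G)=e^{-LD(q\|p)+o(L)} .
\]
Suppose that $u_K\in G$ and $y_{k,0}\geq y$, and consider gate $(k,i)$ for large $k$.
\begin{itemize}
\item If $|i|<2l$, its window has type $q+o(1)$, and $y_{k,i}\geq y-O(l/\sqrt L)$. So (i) fails.
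\item If $2l\leq|i|\leq2L-2l$, one of the two runs of zeros lies in $[i-L,i)$ or in $[i+L,i+2L)$. So (ii) fails.
\item If $|i|>2L-2l$, its window lies outside $\Lambda$, and it reads $u_K$ only within the two runs of zeros.
\end{itemize}
Obtain $V'$ from $V$ by deleting the gates of the first two kinds, and substituting these zeros for $u_K$ in the gates of the third kind. Then $V'$ acts trivially on $A_KU_K$. Both $V\Omega$ and $V'\Omega$ are within $O(Lb_k)=o(1)$ of the vector obtained by omitting level $k$.

Let $P'$ project onto the event that $y_{k,0}\geq y$ and all flags in $K$ are zero, and put $P=P_GP'$. We have shown that
\[
PV\Omega=PV'\Omega,\qquad \|V\Omega-V'\Omega\|\to0,\qquad \langle V'\Omega|P'|V'\Omega\rangle\to1-y .
\]
In particular, $P\rho''P=p(G)\,\omega_G\otimes\eta$, where $\eta$ is a subnormalized state of the systems in $\Lambda$ other than $A_KU_K$.

Let $\sigma\in\ball^\epsilon(\rho'')$ be obtained by a test $T$ on the purifying system of $V\Omega$, which includes the sites outside $\Lambda$. The expectation of $P_G$ in $\bigotimes_{j\in K}|\phi_{x_j}\rangle$ is $p(G)$ for every string $x$. So, in the vector $V'\Omega$, the outcome of $P_G$ is independent of all systems other than $A_KU_K$. As $P'$ and $T$ commute, $P'T\geq P'+T-\id$. Therefore
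\[
\tr P\sigma P=p(G)\,\langle V'\Omega|P'T|V'\Omega\rangle\geq p(G)\,(1-y-\epsilon-o(1)).
\]
Thus $P\sigma P/p(G)$ lies below $\omega_G\otimes\eta$ and has trace bounded away from zero. Only $2l$ sites of $A$ belong to $\eta$. So by (\ref{eq:flat}), Lemma~\ref{lem:Q}(d) applies with $h_\pm=|K|\log r-\log|G|\pm2l\log r$. By homogeneity,
\[
Q_\alpha(P\sigma P)=e^{Lf(q)+o(L)} .
\]
Finally, $O=2P-\id$ is a unitary on $B_\Lambda$, and $P\sigma P\leq\sigma+O\sigma O$. Lemma~\ref{lem:Q}(a) gives $Q_\alpha(\sigma)\geq\frac12Q_\alpha(P\sigma P)$. Taking the supremum over $q$ and using the continuity of $\varphi$ completes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:fail}
Let $\alpha\in[1/2,1)\cup(1,\infty]$ and $a>0$. There are a stationary, ergodic source $\rho$ with $\beta(g)=O(e^{-ag})$, whose $A$-part is classical, uniform and i.i.d., and a nondegenerate interval $I$, with the following property. Let $h:[0,1]\to I$ be continuous, nondecreasing if $\alpha>1$, and nonincreasing if $\alpha<1$. Then along some sequence of lengths $n\to\infty$,
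\[
\tfrac1nS_\alpha^\epsilon(A^n|B^n)_{\rho_n}\to h(\epsilon)\quad\text{for all }\epsilon\in(0,1).
\]
In particular, the rate exists for no $\epsilon\in(0,1)$.
\end{theorem}
\begin{IEEEproof}
Take $t_-=21a$. Lemma~\ref{lem:mix} gives the mixing rate, and hence ergodicity.

We choose $p$ so that $\varphi(t_-)<\varphi(t_+)$. Put $\zeta=e^{-2t_--2}$. If $p(E)=\zeta$, then $D(q\|p)\geq q(E)\log(1/\zeta)-\log2$, so $D(q\|p)\leq t_-$ implies $q(E)\leq1/2$. Let $p$ be constant on the nonzero symbols.
\begin{itemize}
\item If $\alpha>1$, take $p(0)=1-\zeta$. Then $D(q\|p)\leq t_-$ implies $H(q)\leq\log2+\frac12\log r$. The uniform distribution on the nonzero symbols has entropy $\log(r-1)$ and divergence $\log(1/\zeta)$.
\item If $\alpha<1$, take $p(0)=\zeta$. Then $D(q\|p)\leq t_-$ implies $H(q)\geq\frac12\log(r-1)-t_-$. The point mass at $0$ has entropy $0$ and divergence $\log(1/\zeta)$.
\end{itemize}
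In both cases $\varphi(t_-)<\varphi(t_+)$ for large $r$. Let $I=\theta^{-1}\varphi([t_-,t_+])$.

The gates of level above $k$ change $\rho'$ by $O(\sum_{j>k}L_jb_j)$ in trace norm, which is superexponentially small in $L$. By Lemma~\ref{lem:Q}(a),
\[
|Q_\alpha(\sigma)-Q_\alpha(\sigma')|\leq r^L\|\sigma-\sigma'\|_1^\kappa,\qquad Q_\alpha^\epsilon\geq(1-\epsilon)r^{-L}.
\]
So by (\ref{eq:perturb}), after an arbitrarily small change of $\epsilon$, Lemmas~\ref{lem:upper} and~\ref{lem:lower} carry over from $\rho'$ to $\rho_L$. Letting $y\to1-\epsilon$ gives
\[
\tfrac1LS_\alpha^\epsilon(A^L|B^L)_{\rho_L}\to\theta^{-1}\varphi(t(1-\epsilon))
\]
along the levels with $t_k=t$. The convergence is locally uniform on $(0,1)$, since the functions are monotone and the limit is continuous.

By concavity, $\varphi$ is strictly increasing until it reaches its maximum. So these limit functions are uniformly dense among the functions $h$ in the statement. A diagonal argument finishes the proof.
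\end{IEEEproof}

The same source shows that Theorem~\ref{thm:rlbt} does not extend to ergodic sources, even against a memoryless reference.
\begin{theorem}\label{thm:bsfail}
For every $a>0$ there are a stationary, ergodic source $\rho$ with $\beta(g)=O(e^{-ag})$ and a one-site state $\tau>0$ such that $\frac1n\BS^\epsilon_{\max}(\rho_n\|\tau^{\otimes n})$ converges for no $\epsilon\in(0,1)$.
\end{theorem}
\begin{IEEEproof}
Take the source just constructed for $\alpha=\infty$, and $\tau=\id_A\otimes\operatorname{diag}(p)\otimes\id_{ZF}/4r$. Tensor powers of $\tau$ commute with the gates and with the projectors $P_q$ and $P$.

The operator $P_q\rho'P_q$ is block diagonal in $(x_\Lambda,z_\Lambda)$, with blocks of trace $(2r)^{-L}p(G_q)$. So it is at most $2^L|G_q|\,\tau^{\otimes L}$, and (\ref{eq:pinch}) gives an upper bound on $\BS^\epsilon_{\max}(\rho'\|\tau^{\otimes L})$.

In the proof of Lemma~\ref{lem:lower}, $P\sigma P$ has trace at least a constant times $p(G)$ and rank at most $(2r)^Le^{o(L)}$. Also $P\tau^{\otimes L}\leq(4r)^{-L}(p(G)/|G|)\id$. So $\sigma\leq\lambda\tau^{\otimes L}$ forces $\lambda\geq2^L|G|e^{-o(L)}$.

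The higher levels are again negligible, since $\tau^{\otimes L}\geq e^{-O(L)}\id$. Hence, along the levels with $t_k=t$,
\[
\tfrac1L\BS^\epsilon_{\max}(\rho_L\|\tau^{\otimes L})\to\log2+\max_{q:\,D(q\|p)\leq t(1-\epsilon)}H(q).
\]
The maximum is continuous in the threshold. It is at most $\log2+\frac12\log r$ at $t_-$ and equals $\log r$ at $t_+$. So for $r>4$ there are different subsequential limits.
\end{IEEEproof}

\section{Notions of Mixing and $\epsilon$-Closeness}\label{sec:notions}
Besides i.i.d.\ sources, Definition~\ref{def:dec} covers the following three classes.

First, consider a translation-invariant finite-range interaction on a chain, at any positive temperature. Let $I$ and $J$ be the two end segments of a finite interval, separated by $g$ sites. Bluhm, Capel and P\'erez-Hern\'andez \cite{BCP22} showed that the Gibbs state of the interval satisfies $\|(\rho_I\otimes\rho_J)^{-1}\rho_{IJ}-\id\|\leq\psi(g)$, with $\psi$ decaying exponentially and independent of $I,J$. This implies $\rho_{IJ}\leq(1+\psi(g))\rho_I\otimes\rho_J$, an inequality that passes to marginals and to the infinite-volume limit. So the Gibbs state of the chain is decoupling, with $\gamma=0$.

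Second, consider a primitive finitely correlated state \cite{FNW92}. Such a state is generated by a completely positive map with a finite-dimensional memory, and its transfer map $\mathcal E$ satisfies $\mathcal E^g\to\mathcal E^\infty=\chi(\cdot)\id$ for a faithful state $\chi$. The limit has a positive definite Choi matrix, so $(1+\psi(g))\mathcal E^\infty-\mathcal E^g$ is completely positive for some $\psi(g)\to0$. Inserting this map between the two blocks shows that the state is decoupling, again with $\gamma=0$. This argument goes back to \cite{HP94}.

Third, taking $\psi=0$ and $\gamma=\beta$ covers every stationary source with $\beta(g)=O(\exp(-g\log^{1+\delta}g))$ for some $\delta>0$. By Theorem~\ref{thm:fail}, the exponent $g\log^{1+\delta}g$ cannot be replaced by $ag$ for any constant $a$. The site dimension in that theorem depends on $a$ and $\alpha$. We do not know whether intermediate mixing rates, such as $\exp(-g\log g)$, guarantee that the rate exists.

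Finally, the choice of $\epsilon$-closeness matters for all of these results. With the trace-distance ball, the conditional min-entropy rate of every ergodic source is the conditional von Neumann rate as $\epsilon\to0$. This follows from Theorem~\ref{thm:aep}, applied to $AB$ and to $B$, and the information-spectrum results of \cite{BD06,DR09}. The two notions compared in \cite{STTV07} thus give the same unconditional rates, but under conditioning they can differ both in the value of the rate and in whether it exists.

\end{document}
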